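\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\wh}{\hat{\w}}
\newcommand{\vh}{\hat{\v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of Active Learning Guarantees for\\ Single Neuron Models}
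\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gajjar, Hegde, and Musco showed that a single neuron with a Lipschitz non-linearity can be fit, under adversarial label noise, from $O(d^2\log(1/\eps)/\eps^4)$ labels chosen by leverage score sampling. Their proof combines a matrix Chernoff bound, Bernstein's inequality, and an $\eps$-net. Later proofs use chaining.

We give a short, self-contained proof of the same guarantee, for the same algorithm, that uses none of these tools. It shifts a Gaussian density and applies the inequalities of Jensen and Markov. It also removes the logarithm. With one more paragraph, the argument gives a sample complexity that is nearly linear in $d$.
\end{abstract}

\section{Introduction}

A single neuron model predicts the label of a point $\x\in\R^d$ by $f(\langle\w,\x\rangle)$, where the non-linearity $f$ is known and the weights $\w$ are to be learned. Such models serve as cheap surrogates for parametric differential equations. In that application every label costs a numerical simulation, but the learner can decide where to simulate, so the task is one of \emph{active learning}. The simulated quantity is rarely an exact neuron. One therefore wants an \emph{agnostic} guarantee, which compares the learned model with the best one and assumes nothing about the labels.

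The first guarantee of this kind is due to Gajjar, Hegde, and Musco \cite{GHM}. The purpose of this paper is to prove their theorem as simply as possible.

\subsection{Our Contributions}

The problem and the sampling distribution are those of \cite{GHM}.

\begin{problem}[Single Neuron Regression]
We know a non-zero matrix $\X\in\R^{n\times d}$ and a function $f:\R\to\R$, which acts on vectors entrywise. A vector $\y\in\R^n$ is hidden. The goal is to make $\norm{f(\X\w)-\y}^2$ small after reading only a few entries of $\y$.
\end{problem}

\begin{definition}[Statistical Leverage Score]
Row $\x_i$ of $\X$ has leverage score $\tau_i(\X)=\x_i^T(\X^T\X)^{+}\x_i$. This is the $i^\text{th}$ diagonal entry of the orthogonal projection onto the column span of $\X$.
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
There are absolute constants $c,C$ with the following property. Let $f$ be $L$-Lipschitz with $L>0$ and $f(0)=0$, let $0<\eps\le1$, and let $\w^*$ attain $OPT=\min_\w\norm{f(\X\w)-\y}^2$. If Algorithm \ref{alg:main} takes $m\ge c\,d^2/\eps^4$ leverage score samples, then with probability $>9/10$ its output satisfies
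\begin{align}\label{eq:goal}
\norm{f(\X\wh)-\y}^2\le C\cdot\left(OPT+\eps L^2\norm{\X\w^*}^2\right).
\end{align}
\end{theorem}

This is Theorem 1 of \cite{GHM}, for the algorithm given there, without the factor $\log(1/\eps)$ in the sample size.

The difficulty is that $\wh$ depends on the sample, so the sampling error must be controlled for a whole ball of weight vectors at once. Three observations make this easy.
\begin{enumerate}
\item It is enough to show that sampling does not \emph{shrink} distances by more than a constant factor and a small additive term. For one weight vector, this comes down to $e^{-t}\le1-t/2$ on $[0,1]$.
\item To pass to the whole ball, we add Gaussian noise to the weights. A change of variables bounds the Gaussian average around \emph{every} center in terms of \emph{one} average around the origin, so no net is needed. Since $f$ is Lipschitz, the noise costs only its variance.
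\item The resulting lemma also applies to linear maps. It therefore supplies the one side of the subspace embedding that we need, and no matrix concentration is required.
\end{enumerate}
No outside result is used beyond the inequalities of Cauchy--Schwarz, Jensen, and Markov. In Section \ref{sec:discussion}, which is not needed for Theorem \ref{thm:main}, we show that the same method gives $m=O(d\log^2(2d/\eps)/\eps^2)$.

\subsection{Related Work}

The proof in \cite{GHM} has three probabilistic components: a subspace embedding, quoted from the literature and based on the matrix Chernoff bound; a Bernstein bound for a fixed pair of weight vectors; and a union bound over a volumetric net, whose rounding error is handled by the embedding. We replace all three. We keep the deterministic outline of that paper, namely orthogonalizing $\X$, comparing $\wh$ with either $\w^*$ or $\mathbf 0$, and finishing with the triangle inequality. These steps are proved again below.

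Subsequent work obtains stronger bounds with heavier tools. Gajjar, Tai, Xu, Hegde, Musco, and Li \cite{GTX} show that $O(d\log^3 d/\eps^2)$ samples suffice for a penalized estimator, using symmetrization, Dudley's inequality, and dual Sudakov minoration. Li and Tai \cite{LT} improve the factor $C$ to $1+\eps$ and treat $\ell_p$ losses, and In, Li, Tai, and Wu \cite{ILTW} extend this to unknown $f$. Both of these papers also rely on Dudley's inequality.

Our technique comes from PAC-Bayesian learning theory. Lemma \ref{lem:shift} is a special case of a standard inequality in that area (see Catoni \cite{Catoni}), and the use of shifted Gaussians is due to Langford and Shawe-Taylor \cite{LST}; see also McAllester \cite{McA}. The closest precedent is work of Oliveira \cite{Oliveira}, building on Audibert and Catoni \cite{AC}, which uses Gaussian smoothing to bound sample covariance matrices from below. That corresponds to the linear case of Lemma \ref{lem:embed}. A bound of the order in Lemma \ref{lem:embed} can also be derived from symmetrization and the contraction principle \cite{LedT}, which we do not need. Our contribution is to observe that leverage score sampling produces exactly the normalization that Gaussian smoothing requires, that a Lipschitz non-linearity does not disturb the argument, and that nothing else is needed for the theorem.

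\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Vectors and matrices are bold, $\mathbf e_i$ is a standard basis vector, and logarithms are natural. We often use $\norm{\mathbf a+\mathbf b}^2\le2\norm{\mathbf a}^2+2\norm{\mathbf b}^2$ without comment.

\medskip\noindent
\textbf{Importance Sampling.} Let $p_i=\tau_i(\X)/\sum_j\tau_j(\X)$, and draw indices $j_1,\dots,j_m$ independently from $p$. The sampling matrix $\S\in\R^{m\times n}$ has $k^\text{th}$ row $\mathbf e_{j_k}^T/\sqrt{mp_{j_k}}$. For each fixed $\z\in\R^n$,
\begin{align}\label{eq:mean}
\E\norm{\S\z}^2=\sum_{i:\,p_i>0}z_i^2\le\norm{\z}^2.
\end{align}
Given numbers $z_i$ indexed by the rows with $p_i>0$, we write their true and sampled averages as
\[
P[z]=\sum_{i:\,p_i>0} p_iz_i,\qquad P_m[z]=\frac1m\sum_{k=1}^m z_{j_k}.
\]

\medskip\noindent
\textbf{Normalization.} Leverage scores depend only on the column span of $\X$, while the algorithm and \eqref{eq:goal} involve $\w$ only through $\X\w$. So we may replace $\X$ by an orthonormal basis for its column span, which does not increase $d$. We may also replace $(f,\y)$ by $(f/L,\y/L)$. This leaves the feasible set and the minimizers in Algorithm \ref{alg:main} unchanged, and divides both sides of \eqref{eq:goal} by $L^2$. In all claims, lemmas, and proofs we thus assume
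\[
L=1,\qquad \norm{\X\v}=\norm{\v}\ \text{ for all }\v,\qquad p_i=\norm{\x_i}^2/d.
\]

\section{Main Result}

We first recall the algorithm.

\begin{algorithm}[h]
\caption{Leverage Score Sampling for a Single Neuron \cite{GHM}}\label{alg:main}
\raggedright
{\bfseries input}: $\X$, $f$, $L$, accuracy $\eps$, sample size $m$, query access to $\y$.\\
{\bfseries output}: Weights $\wh\in\R^d$.
\begin{algorithmic}[1]
\STATE Draw $\S$ as in Section \ref{sec:prelim}, and read $y_{j_1},\dots,y_{j_m}$ to form $\S\y$.
\STATE {\bfseries return} any minimizer $\wh$ of $\norm{\S f(\X\w)-\S\y}^2$ subject to $\norm{\S\X\w}^2\le\frac{1}{\eps L^2}\norm{\S\y}^2$.
\end{algorithmic}
\end{algorithm}

A minimizer exists because the objective is a continuous function of $\S\X\w$, which ranges over a compact set. To analyze it, we center the problem at $\w^*$:
\begin{align}\label{eq:center}
\res=f(\X\w^*)-\y,\qquad \vh=\wh-\w^*,\qquad \u(\v)=f(\X\w^*+\X\v)-f(\X\w^*).
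\end{align}
Then $f(\X\wh)-\y=\u(\vh)+\res$. We also name the target error and its sampled version:
\[
B=\norm{\res}^2+\eps\norm{\X\w^*}^2,\qquad B_\S=\norm{\S\res}^2+\eps\norm{\S\X\w^*}^2.
\]
Our task is to show that $\norm{\u(\vh)}^2=O(B)$. The only fact we need about the algorithm is deterministic.

\begin{claim}\label{claim:det}
For every $\S$, we have $\norm{\S\u(\vh)}^2\le4B_\S$ and $\norm{\S\X\vh}^2\le6B_\S/\eps^2$.
\end{claim}
\begin{proof}
If $\w^*$ is feasible, its objective value is $\norm{\S\res}^2\le B_\S$. If it is not, the feasible point $\mathbf 0$ has objective value $\norm{\S\y}^2<\eps\norm{\S\X\w^*}^2\le B_\S$. In both cases $\norm{\S\u(\vh)+\S\res}^2\le B_\S$, which gives the first bound.

Since $|f(t)|\le|t|$, we have $\norm{\S\y}^2\le2\norm{\S\res}^2+2\norm{\S\X\w^*}^2\le2B_\S/\eps$. As $\wh$ is feasible,
\[
\norm{\S\X\vh}^2\le\frac2\eps\norm{\S\y}^2+2\norm{\S\X\w^*}^2\le\frac{6B_\S}{\eps^2}.\qedhere
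\]
\end{proof}

\subsection{Concentration Bounds}

It remains to remove $\S$ from the two bounds in Claim \ref{claim:det}. The first lemma says that, after Gaussian smoothing, sampled averages are not much below half of the true averages anywhere in the unit ball.

\begin{lemma}\label{lem:shift}
Let $\ell_i:\R^d\to[0,1]$ be fixed measurable functions, and put $D(\v)=\frac12P[\ell(\v)]-P_m[\ell(\v)]$. Let $\sigma>0$ and let $\h\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ be independent of $\S$. Then
\[
\E_\S\sup_{\norm{\v}\le1}\E_\h D(\v+\h)\le\frac1{2\sigma^2m}.
\]
\end{lemma}

Call a map $\u:\R^d\to\R^n$ \emph{row-Lipschitz} if $\u(\mathbf 0)=\mathbf 0$ and $|u_i(\v)-u_i(\v')|\le|\langle\x_i,\v-\v'\rangle|$ for all $i,\v,\v'$. Both $\v\mapsto\X\v$ and the map in \eqref{eq:center} are row-Lipschitz. For such maps, undoing the smoothing costs $O(\sigma^2)$. Balancing this against $1/(\sigma^2m)$ gives the second lemma.

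\begin{lemma}\label{lem:embed}
For every fixed row-Lipschitz map $\u$ and radius $R\ge0$,
\[
\E\sup_{\norm{\v}\le R}\left(\norm{\u(\v)}^2-8\norm{\S\u(\v)}^2\right)\le\frac{12\,dR^2}{\sqrt m}.
\]
\end{lemma}

Each proof takes a few lines. Both are given in full in Appendix \ref{sec:app}.

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c=10^6$, so that $40\cdot12d/\sqrt m\le\eps^2/2\le1/2$. Let $R^2=3840B/\eps^2$, which does not depend on $\S$. By Markov's inequality, each of the following events fails with probability at most $1/40$:
\begin{enumerate}
\item[(i)] $B_\S\le40B$;
\item[(ii)] $\norm{\v}^2\le8\norm{\S\X\v}^2+1/2$ whenever $\norm{\v}\le1$;
\item[(iii)] $\norm{\u(\v)}^2\le8\norm{\S\u(\v)}^2+\eps^2R^2/2$ whenever $\norm{\v}\le R$.
\end{enumerate}
For (i) we use \eqref{eq:mean}. For (ii) and (iii) we apply Lemma \ref{lem:embed} to $\v\mapsto\X\v$ and to the map in \eqref{eq:center}. The suprema there are non-negative because $\v=\mathbf 0$ is allowed.

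Suppose that all three events hold, which has probability at least $37/40>9/10$. Applying (ii) to unit vectors and rescaling shows that $\norm{\v}^2\le16\norm{\S\X\v}^2$ for all $\v$. By Claim \ref{claim:det} and (i),
\[
\norm{\vh}^2\le16\cdot6\cdot40B/\eps^2=R^2.
\]
So (iii) applies to $\vh$, and Claim \ref{claim:det} gives $\norm{\u(\vh)}^2\le8\cdot4\cdot40B+1920B=3200B$. Finally,
\[
\norm{f(\X\wh)-\y}^2\le2\norm{\u(\vh)}^2+2\norm{\res}^2\le6402B.\qedhere
\]
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

The $d^2$ in Theorem \ref{thm:main} comes from using a single noise level $\sigma$, although large entries of $\u(\v)$ can tolerate more noise than small ones. Applying Lemma \ref{lem:shift} to each level set, with noise proportional to the level, gives a better rate.

\begin{lemma}\label{lem:levels}
For every fixed row-Lipschitz map $\u$, radius $R\ge0$, and $m\ge3$,
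\[
\E\sup_{\norm{\v}\le R}\left(\norm{\u(\v)}^2-18\norm{\S\u(\v)}^2\right)\le\frac{90\,dR^2\log^2m}{m}.
\]
\end{lemma}

The estimate for one level is a margin bound in the style of \cite{LST,McA}. The conclusion resembles the optimistic rates that Srebro, Sridharan, and Tewari \cite{SST} prove for smooth losses by chaining. Using it in place of Lemma \ref{lem:embed} gives the next theorem. Both proofs are in Appendix \ref{sec:app}.

\begin{theorem}\label{thm:linear}
In the setting of Theorem \ref{thm:main}, and with other absolute constants $c,C$, the bound \eqref{eq:goal} holds with probability $>9/10$ in each of these cases:
\begin{enumerate}
\item[(a)] $\wh$ is the output of Algorithm \ref{alg:main} and $m\ge c\,d\log^2(2d/\eps)/\eps^2$;
\item[(b)] $\wh$ minimizes $\norm{\S f(\X\w)-\S\y}^2+\eps L^2\norm{\X\w}^2$ over $\R^d$ and $m\ge c\,d\log^2(2d/\eps)/\eps$.
\end{enumerate}
\end{theorem}

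The estimator in (b) is that of \cite{GTX}, where it is asked whether a linear dependence on $1/\eps$ is possible. Part (b) shows that it is, up to logarithmic factors.

Our lemmas are one-sided and lose a constant factor. They do not recover the two-sided embedding of \cite{GTX} or the $(1+\eps)$-approximation of \cite{LT}, for which $\Omega(d/\eps^2)$ queries are necessary \cite{LT}. It would be interesting to have equally short proofs of those results, and of the results for unknown $f$ in \cite{GTX,ILTW}.

\appendix
\section{Appendix}\label{sec:app}

The first two proofs complete Theorem \ref{thm:main}. Since $\S$ takes finitely many values, every expectation over $\S$ is a finite sum.

\begin{proof}[Proof of Lemma \ref{lem:shift}]
For fixed $\v$, the inequality $e^{-t}\le1-t/2$ on $[0,1]$ gives $\E_\S\, e^{-\ell_{j_k}(\v)}\le1-\frac12P[\ell(\v)]\le e^{-P[\ell(\v)]/2}$. Multiplying over the $m$ independent samples, we get $\E_\S\, e^{mD(\v)}\le1$.

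Now fix $\S$. The density of $\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ at $\v+\h$ equals its density at $\h$ times $e^{-\langle\v,\h\rangle/\sigma^2-\norm{\v}^2/(2\sigma^2)}$. Shifting the variable of integration by $\v$ and applying Jensen's inequality therefore gives, for every $\v$,
\[
\log\E_\h\, e^{mD(\h)}
=\log\E_\h\exp\left(mD(\v+\h)-\frac{\langle\v,\h\rangle}{\sigma^2}-\frac{\norm{\v}^2}{2\sigma^2}\right)
\ge m\,\E_\h D(\v+\h)-\frac{\norm{\v}^2}{2\sigma^2}.
\]
The left side does not depend on $\v$. By Jensen's inequality again, its expectation over $\S$ is at most $\log\E_\h\E_\S\, e^{mD(\h)}\le0$. Take the supremum over $\norm{\v}\le1$, then the expectation over $\S$, and divide by $m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
The case $R=0$ is trivial. Otherwise, replacing $\u$ by the row-Lipschitz map $\v\mapsto\u(R\v)/R$, we may assume $R=1$. If $\x_i=\mathbf 0$, then $u_i$ is identically zero. For the other rows, put
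\[
a_i(\v)=\min\left\{1,\ |u_i(\v)|/\norm{\x_i}\right\}.
\]
When $\norm{\v}\le1$ we have $|u_i(\v)|\le|\langle\x_i,\v\rangle|\le\norm{\x_i}$, so the truncation has no effect. Since $p_i=\norm{\x_i}^2/d$,
\begin{align}\label{eq:averages}
\norm{\u(\v)}^2=d\cdot P[a(\v)^2]\quad\text{and}\quad\norm{\S\u(\v)}^2=d\cdot P_m[a(\v)^2]\qquad\text{for }\norm{\v}\le1.
\end{align}
Moreover,
\begin{align}\label{eq:noise}
|a_i(\v+\h)-a_i(\v)|\le|g_i|,\qquad\text{where } g_i=\langle\x_i,\h\rangle/\norm{\x_i}\sim\mathcal N(0,\sigma^2).
\end{align}
Hence $\frac12a_i(\v)^2-\sigma^2\le\E_\h\, a_i(\v+\h)^2\le2a_i(\v)^2+2\sigma^2$. With $\ell_i=a_i^2$, this implies
\[
P[a(\v)^2]-8P_m[a(\v)^2]\le4\,\E_\h D(\v+\h)+10\sigma^2.
\]
By Lemma \ref{lem:shift}, the expected supremum of the right side over the unit ball is at most $2/(\sigma^2m)+10\sigma^2$. This equals $12/\sqrt m$ for $\sigma^2=1/\sqrt m$. Multiply by $d$ and use \eqref{eq:averages}.
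\end{proof}

The remaining two proofs concern only the refinements in Section \ref{sec:discussion}.

\begin{proof}[Proof of Lemma \ref{lem:levels}]
As above, assume $R=1$ and use the functions $a_i$. For each $\S$, let $\v_\S$ attain the supremum, and for $s\in(0,1]$ put
\[
Z_s=\tfrac12P[\ind{a(\v_\S)>3s}]-P_m[\ind{a(\v_\S)>s}]\le\tfrac12.
\]
Take $\ell_i=\ind{a_i>2s}$ and $\sigma^2=s^2/(2\log m)$. The Gaussian tail bound gives $\Pr[|g_i|>s]\le2e^{-s^2/(2\sigma^2)}=2/m$. So by \eqref{eq:noise}, for every $\v$,
\[
\ind{a_i(\v)>3s}-\frac2m\le\E_\h\,\ell_i(\v+\h)\le\ind{a_i(\v)>s}+\frac2m.
\]
Thus $Z_s\le\E_\h D(\v_\S+\h)+3/m$, and Lemma \ref{lem:shift} gives $\E Z_s\le\frac{\log m}{ms^2}+\frac3m\le\frac{4\log m}{ms^2}$. For $a\in[0,1]$ and $k\ge1$ we have $\int_0^12s\,\ind{a>ks}\,ds=a^2/k^2$. Therefore
\[
\E\left[\tfrac1{18}P[a(\v_\S)^2]-P_m[a(\v_\S)^2]\right]
=\int_0^12s\,\E Z_s\,ds
\le\int_0^{1/\sqrt m}s\,ds+\int_{1/\sqrt m}^1\frac{8\log m}{ms}\,ds
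\le\frac{5\log^2m}{m}.
\]
Multiply by $18d$ and use \eqref{eq:averages}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\eta=\eps^2$ in case (a) and $\eta=\eps$ in case (b). If $c$ is large enough, then $40\cdot90\,d\log^2m/m\le\eta/2$. By Lemma \ref{lem:levels} and Markov's inequality, for any fixed row-Lipschitz $\u$ and radius $R$, with probability at least $39/40$,
\begin{align}\label{eq:fast}
\norm{\u(\v)}^2\le18\norm{\S\u(\v)}^2+\eta R^2/2\qquad\text{whenever }\norm{\v}\le R.
\end{align}

(a) Repeat the proof of Theorem \ref{thm:main} with $18$ in place of $8$ and with $R^2=8640B/\eps^2$. Event (ii) now gives $\norm{\v}^2\le36\norm{\S\X\v}^2$, so $\norm{\vh}^2\le36\cdot6\cdot40B/\eps^2=R^2$. Then (iii) gives $\norm{\u(\vh)}^2\le18\cdot160B+4320B=7200B$.

(b) By \eqref{eq:mean}, with probability at least $39/40$ we have $\norm{\S\res}^2+\eps\norm{\w^*}^2\le40B$. Comparing $\wh$ with $\w^*$ then gives $\norm{\S\u(\vh)+\S\res}^2+\eps\norm{\wh}^2\le40B$. Hence $\norm{\S\u(\vh)}^2\le160B$ and $\norm{\vh}^2\le2\norm{\wh}^2+2\norm{\w^*}^2\le82B/\eps$. Applying \eqref{eq:fast} with $R^2=82B/\eps$ gives $\norm{\u(\vh)}^2\le2921B$, with overall probability at least $38/40$.

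In both cases we conclude from $\norm{f(\X\wh)-\y}^2\le2\norm{\u(\vh)}^2+2B$.
\end{proof}

\end{document}
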